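# The Price of a Subtask: Tight Computational Bounds for CVaR Optimization in Average-Reward Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Keywords:** Average-Reward MDPs, CVaR, Lower Bounds, Fine-Grained Complexity

## Abstract

The long-run conditional value-at-risk (CVaR) of a Markov decision process (MDP) can be optimized by a bi-level search that solves one ordinary MDP per guess of the value-at-risk. Rojas and Lee (2025) proposed to avoid this search by treating such guesses as *subtasks* that are solved simultaneously. We determine how much computation can be saved. For a mixture of $k$ CVaRs in a short-horizon MDP of size $m$ with $K$ distinct rewards, the search costs $O(mK^k)$. With random transitions, no polynomial saving is possible. With deterministic transitions, a saving is possible exactly when $K$ is polynomially larger than $m^{(k+1)/(2k)}$, which requires at least two subtasks. In that regime we give a faster algorithm whose exponent is optimal for every $k$ and $K$. The lower bounds are unconditional for computations built from maxima, sums and averages. They extend to all algorithms under standard hypotheses of fine-grained complexity.

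## 1 Introduction

An average-reward MDP is solved by finding a policy with the best mean reward per step. A risk-aware agent may prefer to maximize the CVaR of the per-step reward, which is the mean of its lower tail. This becomes an ordinary average-reward problem once the optimal value-at-risk (VaR) is known, so the standard solution tries every possible VaR.

Rojas and Lee (2025) proposed Reward-Extended Differential (RED) reinforcement learning as an alternative. It keeps one value function, together with any number of scalar subtasks such as the VaR, and updates them all at once. They suggest that solving subtasks simultaneously, and converting states into subtasks, could remove substantial computational costs. They do not give a running-time bound.

In this work, we find the limit of such savings. We study a mixture of $k$ CVaRs, which has $k$ subtasks; the case $k=1$ is their objective. For an MDP of size $m$ with $K=m^\gamma$ distinct rewards and a short horizon, bi-level search takes $O(m^{1+k\gamma})$ operations. We show that this exponent is optimal when transitions may be random. When they are deterministic, the optimal exponent is

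$$
E_k(\gamma)=\begin{cases}
1+k\gamma, & \gamma\le\gamma_k,\\[4pt]
\max\left\{\dfrac{k+3}{2},\ k\gamma+\dfrac{2k(1-\gamma)}{k-1}\right\}, & \gamma>\gamma_k,
\end{cases}
\qquad \gamma_k\doteq\frac{k+1}{2k}. \tag{1}
$$

The second line is strictly smaller than $1+k\gamma$. When all rewards may be distinct ($\gamma=1$), the exponents are as follows.

| Number of subtasks | 1 | 2 | 3 | $k\ge4$ |
|---|---|---|---|---|
| Bi-level search | 2 | 3 | 4 | $k+1$ |
| Optimal, random transitions | 2 | 3 | 4 | $k+1$ |
| Optimal, deterministic transitions | 2 | 5/2 | 3 | $k$ |

Sections 2 and 3 cover earlier work and background. Section 4 explains the mechanism behind the bounds, and Section 5 presents the algorithm and the theorems. Section 6 applies them to online learning, and Section 7 discusses their limitations. The remaining proofs are in the appendices.

## 2 Related Work

**Long-Run CVaR:** Xia and Glynn (2022, Lemma 2) reduce long-run CVaR optimization to one MDP per distinct reward. Because this is expensive, they develop a policy iteration method, which finds a local optimum. Rojas and Lee (2025) and Wang et al. (2026) give learning algorithms for the same criterion. Enumerating thresholds is also the classical method for sum-of-largest-costs and robust objectives (Punnen and Aneja, 1996; Bertsimas and Sim, 2003). We know of no published tight running-time bound for long-run CVaR mixtures.

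**Lower Bounds:** Chatterjee et al. (2016) prove conditional lower bounds for qualitative objectives in MDPs. Our reduction from satisfiability uses the variable splitting of Williams (2005). Closest to our deterministic construction are Lincoln et al. (2018), who encode cliques as paths whose vertices remember partial cliques, and Saha et al. (2024), who show that recomputation is conditionally optimal for partially dynamic shortest paths. Our case $k=1$ is a static analogue of these results. The threshold $\gamma_k$ and the second line of (1) are effects of having several subtasks. Our unconditional bounds adapt the monotone lower bounds of Schnorr (1976) and Jerrum and Snir (1982) to circuits with arbitrary affine inputs and scaling.

**Sharing Work Between Subproblems:** Our algorithm recursively contracts the part of the input that does not change within a region. This principle appears in offline dynamic graph algorithms (Eppstein, 1994) and in computational geometry (Chan, 2013).

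## 3 Preliminaries

### 3.1 Average-Reward MDPs and CVaR

We consider finite MDPs with rewards $r(s,a)\in[0,1]$, and write $\mathcal R$ for the set of reward values. The *size* of an MDP is its number of transitions $(s,a,s')$ of positive probability.

An MDP is *cyclic with period $L$* if its states form layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_{L-1}$, every transition leads to the next layer modulo $L$, and every state is reachable from $s_0$. This is a task of horizon $L$ that restarts forever. A stationary policy $\pi$ has a unique stationary reward distribution $\nu_\pi$, which is the average of the $L$ reward distributions in one period.

Fix $k\ge1$, rational levels $0<\tau_1<\dots<\tau_k<1$, and rational weights $\lambda_i>0$ that sum to one. Constants may depend on these. The objective is

$$
\rho(\nu)\doteq\sum_{i=1}^k\lambda_i\,\mathrm{CVaR}_{\tau_i}(\nu),\qquad \rho^*\doteq\max_\pi\rho(\nu_\pi).
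$$

With $a_i\doteq\lambda_i/\tau_i$, the corresponding subtask function is

$$
f(r,y)\doteq\sum_{i=1}^k\big(\lambda_iy_i-a_i(y_i-r)^+\big). \tag{2}
$$

We have $\rho(\nu)=\max_y\mathbb E_\nu[f(R,y)]$, and the maximum is attained whenever each $y_i$ is a $\tau_i$-quantile of $\nu$ (Rockafellar and Uryasev, 2002). Let $\bar r^*(y)$ be the optimal average of the extended reward $f(R,y)$. Then

$$
\rho^*=\max_{y\in\mathcal R^k}\bar r^*(y). \tag{3}
$$

*Bi-level search* evaluates (3) with one backward induction for each $y$.

For $\gamma\in(0,1]$, let $\mathsf{Sto}(m,\gamma)$ be the class of cyclic MDPs with size at most $m$, period at most $\log m$, and $|\mathcal R|\le m^\gamma$. Let $\mathsf{Det}(m,\gamma)$ be its subclass with deterministic transitions. The notation $\tilde O$ hides powers of $\log m$.

### 3.2 Models of Computation

Our upper bounds count arithmetic operations. Our lower bounds use two models.

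**Bellman circuits.** Given an MDP, regard its distinct reward values as variables and hold everything else fixed. A *Bellman circuit* for the MDP takes arbitrary affine functions of these variables as inputs. Each gate takes a maximum of two values, adds two values, or multiplies a value by a positive constant. The output must equal $\rho^*$ in some neighborhood of the actual reward values. The circuit may be designed separately for each MDP. Bi-level search is such a circuit, because the order of the reward values is locally constant.

**General algorithms.** These are randomized word-RAM algorithms that succeed with probability at least $2/3$. Input numbers have a common denominator of $O(\log m)$ bits. An algorithm solves an MDP *to accuracy $\varepsilon$* if it returns either a number within $\varepsilon$ of $\rho^*$ or an $\varepsilon$-optimal deterministic policy. We use two hypotheses.

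- *Strong Exponential Time Hypothesis, or SETH* (Impagliazzo and Paturi, 2001). For every $\delta>0$ there is a $q$ such that satisfiability of $q$-CNF formulas in $n$ variables cannot be decided in time $O(2^{(1-\delta)n})$.
- *Min-Weight Clique Hypothesis* (see Lincoln et al., 2018). For every $h\ge3$ and $\delta>0$ there is a $c$ such that the minimum weight of an $h$-clique, in an $N$-vertex graph with edge weights in $\{1,\dots,N^c\}$, cannot be computed in time $O(N^{h-\delta})$.

## 4 A Subtask as a Hidden State

Consider a single CVaR with $\tau=1/2$, and two steps with rewards $l\le u$. By (2),

$$
f(l,y)+f(u,y)=2l-2\,\mathrm{dist}(y,[l,u]).
$$

These two steps test whether $y$ lies in an interval. Every part of the MDP sees the same $y$, so the subtask behaves like a state variable that is chosen once and can be consulted anywhere. An MDP with $k$ subtasks can therefore express a search over $K^k$ values that do not appear in its state space.

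Consulting a subtask has a cost. To learn its exact value, the agent must choose among about $K$ tests, and these tests must be copied for every piece of information that the agent has to remember meanwhile.

Random transitions avoid the copying. They send the agent to check one randomly chosen condition, and it may forget everything else. A deterministic trajectory must check all conditions in turn, and so must carry its information through the tests. When $K$ is large, few transitions share each reward, and little information fits through. Our algorithm exploits this bottleneck, and our hard instances use all of its capacity.

## 5 The Computational Cost of Subtasks

### 5.1 Test MDPs

We first formalize the observation above.

**Definition 5.1 (Test MDP).** A *test MDP* with parameters $J\le W$ is a cyclic MDP in which each layer has a type in $\{0,\dots,k\}$ and every type occurs. In place of rewards:

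i) each state–action pair of type $0$ carries a number $x\in[-W,W]$;

ii) each state–action pair of type $i\ge1$ carries an interval $[l,u]$ with endpoints in $\{0,\dots,J-1\}$.

Given $z\in\{0,\dots,J-1\}^k$, the *score* of a step is $x$ in the first case and $-2\,\mathrm{dist}(z_i,[l,u])$ in the second. Let $\mathrm{OPT}$ be the largest expected total score of one period, over all $z$ and all policies.

A passed test scores $0$, and a failed test scores at most $-2$.

**Lemma 5.1.** *A test MDP with size $m$, period $\ell$, and $D$ distinct numbers and intervals can be converted in linear time into a cyclic MDP with size $O(m)$, period $L=O(\ell)$, and $O(D)$ distinct rewards, such that*

$$
\rho^*=C+\frac{\sigma}{L}\,\mathrm{OPT},\qquad \sigma=\Theta(1/W).
$$

*The quantities $C,\sigma,L$ are explicit and depend only on $W$ and the layer types. Determinism is preserved. The reward of a step carrying a number $x$ is a fixed affine function of $x$. If $x>0$, only steps carrying $x$ have that reward.*

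*Proof.* Let $A_i=\sum_{j\ge i}a_j$, with $A_{k+1}=0$, and let $\kappa_i=1+2A_{i+1}/a_i$.

Replace each test $[l,u]$ of type $i$ by three consecutive steps. The first two are *probes* of type $i$, with labels $l$ and $u$. The third has type $0$ and carries $u-l-\kappa_i(l+u)$, which is nonpositive. Give a probe with label $x$ the score $\kappa_ix-|x-z_i|$. The three scores sum to $-2\,\mathrm{dist}(z_i,[l,u])$, so total scores are unchanged.

Put $\Delta=1/(4k+4)$, $o_i=(4i+1)\Delta$, and $I_i=[o_i-\Delta,o_i+\Delta]$. Assign the reward

$$
o_0+\sigma x/A_1\ \text{ to a type-0 step carrying }x,\qquad o_i+2\sigma x/a_i\ \text{ to a type-}i\text{ probe with label }x.
$$

Take $\sigma$ to be a small enough rational constant times $1/W$, so that every possible reward of type $i$ lies in $I_i$.

Let $n_i$ be the number of steps of type $i$ in a period. It is positive and even for $i\ge1$. Set $n_{k+1}=0$ and $\tau_{k+1}=1$. At the end of the period, append a chain containing $p_i$ steps of reward $(4i+3)\Delta$ for each $i=0,\dots,k$, where

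$$
p_0=\tau_1L-n_0-\frac{n_1}{2},\qquad p_i=(\tau_{i+1}-\tau_i)L-\frac{n_i+n_{i+1}}2\quad(i\ge1).
$$

Some $L=O(\ell)$ makes all of these nonnegative integers. The period is then $L$. In every period, exactly $\tau_iL-n_i/2$ rewards lie below $I_i$, and $n_i$ lie in $I_i$.

Under any policy, the reward of some type-$i$ probe is therefore a $\tau_i$-quantile. It suffices to consider $y_i=o_i+2\sigma z_i/a_i$ with $z_i\in\{0,\dots,J-1\}$. Sum the $i$th term of (2) over a period, using $v^+=(v+|v|)/2$ for rewards in $I_i$. The terms linear in $y_i$ cancel because $\lambda_i=a_i\tau_i$. What remains is

$$
a_i\sum_{r\text{ below }I_i}r+\frac{a_i}{2}\sum_{r\in I_i}\big(r-|r-y_i|\big).
$$

Now sum over $i$. A type-0 step contributes $A_1r$, which is a constant plus $\sigma x$. A type-$i$ probe contributes $(A_{i+1}+a_i/2)r-(a_i/2)|r-y_i|$, which is a constant plus $\sigma(\kappa_ix-|x-z_i|)$. The appended chain contributes a constant. Dividing by $L$, taking expectations, and maximizing proves the formula. The other claims are immediate from the construction. ∎

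### 5.2 The Contraction Algorithm

We next show how to share work among the inner problems in (3). Consider an MDP in $\mathsf{Det}(m,\gamma)$ with $\gamma>\gamma_k$, so that $k\ge2$. Split $s_0$ into a source and a sink. The MDP becomes an acyclic graph, and each inner problem is a longest-path problem.

Let $K=\lfloor m^\gamma\rfloor$ and $t=\lceil m/K\rceil$. Sort the edges by reward, and cut the list into at most $2K$ *groups*, each containing at most $t$ edges of equal reward. Append empty groups, assigned the largest reward, until the number of groups is the power of two in $[2K,4K)$. A *candidate* $y$ chooses a group for each subtask and uses that group's reward.

A *box of side $B$* is a product of $k$ dyadic intervals of $B$ groups each. An edge is *active* in the box if its group lies in at least one of these intervals. The *terminals* of the box are the source, the sink, and the endpoints of its active edges. There are $O(Bt)$ terminals.

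The extended reward of an inactive edge is affine in $y$ throughout the box. Inactive paths between terminals can therefore be summarized in one *table* that serves all candidates in the box. Appendix A defines these tables.

**Contraction algorithm.** Let $B_1$ and $B_0$ be $\sqrt m/t$ and $t^{1/(k-1)}$, rounded down to powers of two.

1. Compute the table of every box of side $B_1$ from the graph.
2. For $B=B_1/2,B_1/4,\dots,B_0$, compute the table of every box of side $B$ from that of the box of side $2B$ containing it.
3. Evaluate every candidate from the table of its box of side $B_0$.
4. Return the best value, and recover a policy by backward induction at the best candidate.

### 5.3 The Optimal Exponents

Fix $\gamma\in(0,1]$ and $\delta>0$.

**Theorem 5.1 (Random transitions).**

*i) Bi-level search solves $\mathsf{Sto}(m,\gamma)$ exactly with $O(m^{1+k\gamma})$ operations.*

*ii) For all large $m$, some MDP in $\mathsf{Sto}(m,\gamma)$ has no Bellman circuit with fewer than $m^{1+k\gamma-\delta}$ gates.*

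*iii) Under SETH, no algorithm solves $\mathsf{Sto}(m,\gamma)$ in time $O(m^{1+k\gamma-\delta})$, even to accuracy $m^{-\gamma}$.*

**Theorem 5.2 (Deterministic transitions).** *Let $E=E_k(\gamma)$ be as in (1).*

*i) $\mathsf{Det}(m,\gamma)$ can be solved exactly in time $\tilde O(m^{E})$, and has Bellman circuits with $\tilde O(m^E)$ gates.*

*ii) For all large $m$, some MDP in $\mathsf{Det}(m,\gamma)$ has no Bellman circuit with fewer than $m^{E-\delta}$ gates.*

*iii) Under the Min-Weight Clique Hypothesis, no algorithm solves $\mathsf{Det}(m,\gamma)$ exactly in time $O(m^{E-\delta})$.*

Theorem 5.1(i) follows from (3). Theorem 5.2(i) is proved in Appendix A, and all lower bounds are proved in Appendix B. The hard instances have constant period.

**Remark 5.1.** Rounding rewards down to a grid of mesh $\varepsilon$ lowers the objective of each policy by at most $\varepsilon$. Grid search therefore reaches accuracy $\varepsilon$ with $O(m\varepsilon^{-k})$ operations. Theorem 5.1(iii) shows that this exponent is optimal for every $\varepsilon=m^{-\gamma}$.

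**Remark 5.2.** For $\gamma\le\gamma_k$, the optimal exponent is the same for all communicating deterministic MDPs, cyclic or not. In such an MDP, $\bar r^*(y)$ is a maximum cycle mean. For polynomially bounded integer weights, this can be computed in expected time $\tilde O(m)$ (Bringmann et al., 2023, Theorem 3).

## 6 Case Study: Fully-Online CVaR Optimization

The RED CVaR algorithms are stated for MDPs with a limiting reward distribution that is continuous at a unique VaR. Our instances are periodic and have discrete rewards, but neither feature causes the hardness.

Given an MDP in $\mathsf{Sto}(m,\gamma)$, put $\eta=\tau_1m^{-\gamma}/8$ and define its *smoothed version* by two changes.

1. After receiving its reward, the agent stays in its current state with probability $1/2$, and otherwise moves as before.
2. A reward $r$ is replaced by $U$ with probability $\eta$, and by $(1-\eta)r+\eta U$ otherwise. Here $U$ is an independent uniform variable on $[0,1]$.

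The smoothed MDP is communicating. Under every stationary policy it is unichain and aperiodic, and the limiting reward has a continuous, strictly increasing distribution function on $[0,1]$.

Call a learner *fully online* if it spends $m^{o(1)}$ time per transition, and $m^{1+o(1)}$ time on initialization and on writing out its deterministic policy.

**Corollary 6.1.** *Assume SETH, fix $\delta>0$, and let $\varepsilon=m^{-\gamma}/2$. No fully-online learner finds an $\varepsilon$-optimal policy with probability $2/3$ in every smoothed MDP within $O((m\varepsilon^{-k})^{1-\delta})$ transitions. This holds even if the learner is also given the model.*

*Proof.* The first change preserves stationary distributions. The second moves a reward by at most $2\eta$ in expectation. Since (2) is $(1/\tau_1)$-Lipschitz in $r$, the objective of each policy moves by at most $m^{-\gamma}/4$. An $\varepsilon$-optimal policy for the smoothed MDP is thus $m^{-\gamma}$-optimal for the original. Each transition can be simulated in time $m^{o(1)}$, to the precision that the learner reads. Running the learner would therefore contradict Theorem 5.1(iii). ∎

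The corollary concerns finite-time guarantees, and neither uses nor contradicts claims of asymptotic convergence. In the worst case, an online method that reaches the global optimum must do essentially all the work of a grid search, spread over its updates.

## 7 Discussion, Limitations, and Future Work

Turning a state variable into a subtask shortens the description of a problem, but with random transitions it does not reduce the worst-case exponent. With deterministic transitions, solving subtasks together can help. Two subtasks admit a saving once $K$ polynomially exceeds $m^{3/4}$. With three or more subtasks and $K$ of order $m$, each inner MDP costs only polylogarithmic amortized time.

These results have limitations. Bellman circuits cannot subtract computed values or branch on them, so RED and similar learners are covered only by the conditional bounds. The deterministic lower bounds concern exact optimization. The contraction algorithm loses a factor $L^{O(k)}$, and so needs a short period. All bounds are worst-case bounds for fixed $k$, and they do not rule out savings on typical problems.

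Two questions remain open: the exponent for deterministic MDPs with long cycles when $\gamma>\gamma_k$, and the exponent for deterministic MDPs at accuracy $1/K$.

## A Analysis of the Contraction Algorithm

This appendix proves Theorem 5.2(i). Bi-level search suffices when $\gamma\le\gamma_k$, so assume $\gamma>\gamma_k$. Then $k(1-\gamma)/(k-1)<1/2$, which gives $1\le B_0\le B_1\le K$ for large $m$.

**The tables.** Every source–sink path has $L$ edges. Hence $\bar r^*(y)$ equals $\sum_i\lambda_iy_i$ plus $1/L$ times the largest path weight, where an edge $e$ has weight $-\sum_ia_i(y_i-r_e)^+$.

Fix a box and an inactive edge $e$. Let $T(e)$ be the set of indices $i$ for which the group of $e$ precedes the $i$th interval of the box. For every candidate in the box, $r_e\le y_i$ when $i\in T(e)$, and $r_e\ge y_i$ otherwise. The weight of $e$ is thus

$$
\sum_{i\in T(e)}a_ir_e-\sum_{i\in T(e)}a_iy_i.
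$$

A path of inactive edges consequently has weight $x-\sum_ia_ic_iy_i$, with an *intercept* $x$ and a *count vector* $c\in\{0,\dots,L\}^k$. Both are additive along paths.

For each ordered pair of terminals and each $c$, the table stores the largest intercept of such a path, if one exists. Since $(L+1)^k=\tilde O(1)$, the table has $\tilde O((Bt)^2)$ entries.

**Step 1.** From each terminal, run dynamic programming in layer order over pairs consisting of a vertex and a count vector. This takes $\tilde O(B_1tm)=\tilde O(m^{3/2})$ time per box. Because $Kt=O(m)$, there are $O((K/B_1)^k)=O(m^{k/2})$ boxes. The total is $\tilde O(m^{(k+3)/2})$.

**Step 2.** Consider a box and its parent. Every terminal of the box is a terminal of the parent. Every edge that is inactive in the parent stays inactive, with the same $T(e)$. Every newly inactive edge joins two terminals of the parent.

The inactive paths between terminals of the box are therefore exactly the concatenations of newly inactive edges and of paths summarized in the parent's table. Run the same dynamic program on the graph whose arcs are these edges and table entries. There are $\tilde O((Bt)^2)$ arcs and $O(Bt)$ starting terminals, so all boxes of side $B$ together cost

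$$
\tilde O\big((K/B)^k(Bt)^3\big).
$$

This expression is monotone in $B$. It is $\tilde O(m^{(k+3)/2})$ at $B_1$ and $\tilde O(K^kt^{2k/(k-1)})$ at $B_0$. There are $O(\log m)$ levels.

**Step 3.** Given $y$, give each table entry the weight $x-\sum_ia_ic_iy_i$, and add the active edges with their true weights. Every source–sink path decomposes into active edges and inactive paths between terminals. The longest path in this graph therefore has the correct weight. Finding it takes $\tilde O((B_0t)^2)=\tilde O(t^{2k/(k-1)})$ time for each of the $O(K^k)$ candidates.

The total time is

$$
\tilde O\big(m^{(k+3)/2}+K^kt^{2k/(k-1)}\big)=\tilde O\big(m^{E_k(\gamma)}\big).
$$

The order of the rewards and the graph determine the whole sequence of operations that computes $\rho^*$. These operations are maxima, sums and positive scalings, applied to linear functions of the rewards. They thus form a Bellman circuit. ∎

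## B Lower Bound Proofs

We first bound the size of circuits for a clique problem. We then embed this problem in test MDPs, and finally give the reduction from satisfiability.

Throughout, we may assume that $\delta$ is small. On all our instances, a returned policy can be evaluated in time $\tilde O(m)$ by a forward pass and a sort. It therefore suffices to consider algorithms that return a value.

### B.1 Bellman Circuits for Cliques

Take $h\ge3$ variables with values in $\{0,\dots,N-1\}$, where $N\ge2$. An *edge* is a pair of distinct variables together with a value for each. An assignment to all variables determines $\binom h2$ edges. Let $V$ be the set of the $N^h$ indicator vectors of these edge sets. For edge weights $w$, define

$$
\mathrm{CL}(w)\doteq\max_{v\in V}\langle v,w\rangle.
$$

**Lemma B.1.** *Suppose that a circuit with inputs affine in $w$, and with maximum, sum and positive scaling gates, computes $C+c\cdot\mathrm{CL}(w)$ near $w=0$, where $c>0$. Then it has at least $N^h/2$ maximum gates.*

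*Proof.* Replace each input by its linear part. Replace each maximum gate whose original arguments differ at $0$ by the larger argument. By induction, each gate now computes, near $0$, its former function minus its former value at $0$. By homogeneity, and after rescaling the inputs, the circuit computes $\mathrm{CL}$ everywhere.

Let $P=\operatorname{conv}V$. We first show that the segment between any distinct $v,v'\in V$ is a face of $P$. Consider the face on which all coordinates outside the supports of $v$ and $v'$ vanish. An assignment on this face agrees at each variable with $v$ or with $v'$. If it differs from both, it differs from $v$ at one variable and from $v'$ at another. Its edge between these two variables then lies in neither support, which is impossible.

Unfold the circuit into a tree and keep one argument at each maximum node. Any such selection yields a linear function that is bounded above by $\mathrm{CL}$, so its coefficient vector lies in $P$.

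For each $v\in V$, evaluate the circuit at $w=v$, and keep a maximizing argument at each maximum gate. This assigns a coefficient vector $p_G(v)$ to each gate $G$. The output receives $v$, because $v$ is the unique maximizer of $\langle\cdot,v\rangle$ on $P$. Let $V_G$ be the set of $v$ for which $G$ can be reached from the output along kept wires.

We claim that $p_G$ is either constant or injective on $V_G$. Take distinct $v,v'\in V_G$ and put $d=p_G(v')-p_G(v)$. Exchange the subtrees at one occurrence of $G$ in the two selections. This shows that $v+\alpha d$ and $v'-\alpha'd$ lie in $P$ for some $\alpha,\alpha'>0$. A strict convex combination of these two points lies in the face $[v,v']$, so both points lie in it. Hence $d$ is a multiple of $v'-v$.

Now suppose that $p_G(v)=p_G(v')\ne p_G(v'')$ for distinct $v,v',v''\in V_G$. Then $v''-v$ and $v''-v'$ are parallel. No three distinct 0/1 vectors are collinear, so the claim follows.

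Call $G$ *live* if $p_G$ is not constant on $V_G$. The output is live and the inputs are not. A live sum or scaling gate has a live argument. For each $v$, descend from the output along its kept wires through live gates for as long as possible. The descent ends at a live maximum gate $G$ whose kept argument $G'$ is not live.

If $v$ and $v'$ end at the same wire $(G,G')$, then

$$
p_G(v)=p_{G'}(v)=p_{G'}(v')=p_G(v'),
$$

and injectivity gives $v=v'$. Thus at least $N^h$ wires enter maximum gates. ∎

### B.2 Embedding Cliques in Test MDPs

Assume that $|w_e|\le1/h^2$ for every edge $e$, so that each assignment has weight in $[-\frac12,\frac12]$. Number the edges with distinct positive integers $j_e=O(N^2)$. In this subsection, constants may depend on $h$.

Divide the variables into *free* variables and $k$ lists $Z_1,\dots,Z_k$ of $g\ge2$ *digits* each. We identify $Z_i$ with the base-$N$ expansion of $z_i\in\{0,\dots,N^g-1\}$, most significant digit first.

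We describe test MDPs as programs. A state consists of the position in the program and the values currently held. A program starts and ends holding nothing, and has four kinds of instruction.

- *Guess* a variable. The agent chooses one of $N$ values and holds it.
- *Forget* some held values.
- *Test* a held prefix of $Z_i$. This is a step of type $i$, whose interval consists of the integers with that prefix.
- *Pay* a held pair of variables. If their values form the edge $e$, this is two steps of type $0$, carrying $j_e+w_e$ and $-j_e$.

Guessing and forgetting are steps of type $0$ that carry $0$. To *read* a prefix means to guess it and then test it.

A program of constant length that holds at most $s$ values at a time has size $O(N^s)$. It uses $O(N^g)$ distinct numbers and intervals. We take $J=N^g$ and $W=O(N^g)$, independently of $w$.

**Lemma B.2.** *For $h=kg+\mu$, there is a test MDP with random transitions that holds at most $\max\{\mu,g+2\}$ values and has $\mathrm{OPT}=\mathrm{CL}(w)/\binom h2$.*

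*Proof.* Guess all $\mu$ free variables. Branch on a uniformly random pair among the $h$ variables, and forget the values outside this pair. For $i=1,\dots,k$, read $Z_i$ and forget its digits outside the pair. Pay the pair, and forget it. All branches have the same sequence of layer types.

Fix $z$ and the free variables. On each branch, guessing the true digits scores the weight of the corresponding edge, which is at least $-1/h^2$. Any other guess fails a test and scores at most $-2+1/h^2$. Averaging over branches and maximizing over $z$ and the free variables proves the claim. ∎

**Lemma B.3.** *For $0\le b<g$ and $h=kg+2d$, there is a deterministic test MDP with $\mathrm{OPT}=\mathrm{CL}(w)$ that holds at most*

$$
\max\{g+1,\ (k-1)b+g,\ kb+d,\ g-b+d,\ 2d\}
$$

*values.*

*Proof.* Let $H_i$ consist of the first $g-b$ digits of $Z_i$. Let $\Lambda$ consist of the last $b$ digits of all $k$ lists. Split the free variables into sets $F_1,F_2$ of size $d$. Run the following program.

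| Stage | Instructions | Values held |
|---|---|---|
| 1 | For each pair of distinct digits $u\in Z_i$, $v\in Z_j$: read $Z_i$, keep only $u$, read $Z_j$, pay $\{u,v\}$, forget everything. | $g+1$ |
| 2 | For each $i$: read $Z_i$ and forget $H_i$. This leaves $\Lambda$. | $(k-1)b+g$ |
| 3 | Guess $F_1$. Pay the pairs within $F_1$ and in $F_1\times\Lambda$. Forget $\Lambda$. | $kb+d$ |
| 4 | For each $i$: read $H_i$, pay $F_1\times H_i$, forget $H_i$. | $g-b+d$ |
| 5 | Guess $F_2$. Pay the pairs within $F_2$ and in $F_1\times F_2$. Forget $F_1$. | $2d$ |
| 6 | For each $i$: read $H_i$, pay $F_2\times H_i$, forget $H_i$. | $g-b+d$ |
| 7 | Guess $\Lambda$. Pay $F_2\times\Lambda$. Forget $F_2$. | $kb+d$ |
| 8 | For each $i$: guess $H_i$, test all of $Z_i$ using the held last digits, forget $Z_i$. | $(k-1)b+g$ |

Every pair of variables is paid exactly once. Every free variable is guessed exactly once. Every guessed digit is tested before it is forgotten.

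Fix $z$. A run passes all tests exactly when all its guessed digits are the true digits of $z$. Its score is then the weight of the assignment formed by $z$ and the free variables, which is at least $-1/2$. Every assignment arises in this way for some $z$. Any other run scores at most $1/2-2$. Hence $\mathrm{OPT}=\mathrm{CL}(w)$. ∎

### B.3 Proofs of Theorem 5.1(ii) and Theorem 5.2(ii)–(iii)

**Choice of parameters.** Let $\mu$ be a large constant, and put $g=\lfloor\gamma\mu\rfloor$. For random transitions, Lemma B.2 gives $h/\mu\to1+k\gamma$ as $\mu\to\infty$.

For deterministic transitions, apply Lemma B.3 with $b=\lfloor\beta\mu\rfloor$ and $d=\lfloor\varphi\mu\rfloor$, where

$$
(\beta,\varphi)=\begin{cases}
\left((\gamma-\tfrac12)^+,\ \tfrac12\right), & \gamma\le\gamma_k,\\[4pt]
\left(\dfrac{1-\gamma}{k-1},\ \dfrac{k(1-\gamma)}{k-1}\right), & \gamma>\gamma_k.
\end{cases}
$$

In both cases,

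$$
\beta<\gamma,\qquad k\beta\le\varphi\le\tfrac12,\qquad (k-1)\beta+\gamma\le1,\qquad \gamma-\beta+\varphi\le1.
$$

We obtain $h/\mu\to k\gamma+2\varphi$. This equals $1+k\gamma$ in the first case and $k\gamma+2k(1-\gamma)/(k-1)$ in the second. The remaining term in (1) is $(k+3)/2=1+k\gamma_k$. It follows from the first case, because $\mathsf{Det}(m,\gamma_k)\subseteq\mathsf{Det}(m,\gamma)$ when $\gamma>\gamma_k$.

Each of these programs holds at most $\mu+2$ values. Lemma 5.1 converts it into an MDP $\mathcal M_w$ with constant period, size $O(N^{\mu+2})$, and $O(N^g)$ distinct rewards. Take $N=\lfloor m^{1/(\mu+3)}\rfloor$. For large $m$, the MDP $\mathcal M_w$ belongs to the required class.

Let $E$ denote the limit of $h/\mu$, and fix $\mu$ so large that

$$
(\mu+3)(E-\delta)\le h-1. \tag{4}
$$

**Bellman circuits.** In the test MDP at $w=0$, the only positive numbers are the distinct integers $j_e$. By Lemma 5.1, each has its own reward value in $\mathcal M_0$. Varying $w$ near $0$ moves these values affinely, leaves all others fixed, and produces $\mathcal M_w$.

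A Bellman circuit for $\mathcal M_0$ therefore computes $C+c\cdot\mathrm{CL}(w)$ near $0$, with $c>0$. By Lemma B.1 and (4), it has at least $N^h/2\ge m^{E-\delta}$ gates for large $m$.

**General algorithms.** Given an instance of minimum-weight $h$-clique, let each variable range over its $N$ vertices. Give missing edges and repeated vertices a weight exceeding that of every clique. Negate and scale the weights so that $|w_e|\le1/h^2$. They still have $O(\log N)$ bits.

The value $\rho^*$ of $\mathcal M_w$ determines $\mathrm{CL}(w)$, and hence the minimum clique weight. By (4), an algorithm running in time $O(m^{E-\delta})$ would find this weight in time $O(N^{h-1})$. This contradicts the Min-Weight Clique Hypothesis. ∎

### B.4 Proof of Theorem 5.1(iii)

Take a $q$-CNF formula with $n$ variables and $M=O(n^q)$ nonempty clauses. Put $g=\lfloor\gamma n/(1+k\gamma)\rfloor$ and $J=W=2^g$. Partition the variables into sets $X_1,\dots,X_k$ of size $g$ and a remainder $X_0$. Then $|X_0|\le n/(1+k\gamma)+k$. Identify assignments to each $X_i$, $i\ge1$, with $\{0,\dots,J-1\}$.

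One period of the test MDP proceeds as follows, with score $0$ unless stated otherwise.

1. The agent chooses an assignment $\alpha$ to $X_0$.
2. A clause is drawn uniformly at random.
3. The agent chooses a literal of the clause. If its variable lies in $X_0$ and it is false under $\alpha$, the score is $-2$. The next state remembers only the literal.
4. For $i=1,\dots,k$, the agent chooses an assignment $x$ to $X_i$ and takes the type-$i$ test $[x,x]$. If the literal's variable lies in $X_i$, only assignments that satisfy the literal are offered.

Fix $z$ and $\alpha$. If $(\alpha,z)$ satisfies the clause, the agent scores $0$ by choosing a true literal and then $x=z_i$ for every $i$. Otherwise every continuation scores at most $-2$. No score is positive. Hence $\mathrm{OPT}=0$ if the formula is satisfiable, and $\mathrm{OPT}\le-2/M$ if it is not.

Lemma 5.1 gives an MDP with constant period, size $n^{O(q)}2^{n/(1+k\gamma)}$, and $O(J)$ distinct rewards. Its value is $C$ in the first case and at most $C-\Omega(1/(JM))$ in the second.

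Set $m=\lceil n^c2^{n/(1+k\gamma)}\rceil$, so that $m^\gamma\ge n^{c\gamma}J$. For a large enough constant $c$ and all large $n$, the MDP lies in $\mathsf{Sto}(m,\gamma)$ and the gap exceeds $2m^{-\gamma}$. An algorithm as in the theorem would then decide satisfiability in time

$$
\operatorname{poly}(n)\cdot2^{\left(1-\delta/(1+k\gamma)\right)n}.
$$

The saving in the exponent does not depend on $q$, which contradicts SETH. ∎
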